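\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\allowdisplaybreaks

\begin{document}

\title{Exact High-Power Gap to the Interference-Free Rate in Smooth Additive Multiple Access Channels with Noncausal States at One Encoder and Strictly Causal States at the Other}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiaccess channel of Zaidi, Piantanida and Shamai, in which Encoder 1 knows the states noncausally and holds a common and an individual message, while Encoder 2 holds the common message and sees past states only. We ask what Encoder 2 must spend for the individual rate to reach $C_0$, its largest value when the receiver knows the states. For discrete channels with positive transition probabilities, linearly independent rows and a separate link for Encoder 2, the required link rate is a conditional entropy, which we identify. Our main result concerns additive channels. The interference has finite variance and finite differential entropy. The noise has finite variance, and its log-density has a bounded continuous second derivative with a limit at $+\infty$. Encoder 1 has a power constraint, a finite constellation or, for log-concave noise, a peak constraint. Let $P_2$ be the power of Encoder 2 and $R_c$ the common rate in nats. As $P_2e^{-2R_c}\to\infty$, the best individual rate is $C_0-(c+o(1))e^{2R_c}/P_2$, and we determine the constant $c$ exactly. Within this class, $c$ vanishes only for Gaussian noise with a power constraint. In every other case, including the Gaussian channel with a finite constellation, strictly causal states enlarge the capacity region for every $P_2>0$, and no finite $P_2$ attains $C_0$. The converse turns the problem into one of rate distortion and gets the sharp constant from an inequality that involves only two values of the interference.
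\end{abstract}

\section{Introduction}

An encoder that knows the states of a channel in advance is in general worse off than it would be if the receiver knew them too \cite{GP80}. The best known exception is the power-limited channel with additive interference and Gaussian noise, where nothing is lost \cite{C83}, whatever the law of the interference \cite{CL02,ESZ05}. Under other noises and constraints the loss can be large \cite{CZ08}, and finite constellations call for a separate analysis \cite{GES07}. The loss can be reduced by describing the states to the receiver. Rate-limited descriptions were introduced by Heegard and El Gamal \cite{HG83}, and Steinberg \cite{S08} found the capacity when the encoder is fully informed. In a multiaccess channel the description can come from an encoder that sees the states with delay, as shown by Lapidoth and Steinberg \cite{LS13}; see also \cite{ZS14}.

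These capacities are optimizations over auxiliary random variables, and they do not show how much description is enough. Cover \cite{C87} asked such a question for the relay channel: what is the smallest relay link that is as good as an unlimited one? Wu, Barnes and \"Ozg\"ur \cite{WBO19} proved that in the Gaussian case no finite link suffices. Our setting differs because the transmitter knows beforehand what the helper will observe, and this sometimes makes the helper unnecessary.

\subsection{Studied Model}

We work with the model of Zaidi, Piantanida and Shamai \cite{ZPS12}, which adds strictly causal states at the second encoder to the model of Somekh-Baruch, Shamai and Verd\'u \cite{SBSV08}. The individual rate of Encoder 1 is at most $C_0$, its largest value when the states are revealed to the receiver. Two channels in \cite{ZPS12} meet this bound, for opposite reasons. In a binary example, Encoder 2 forwards the entire state sequence. In the Gaussian channel it forwards nothing, and its knowledge of the states is useless. We ask what lies between these extremes. How much must Encoder 2 spend to bring the individual rate to $C_0$, and, if no amount is enough, how fast does the gap close?

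\subsection{Main Contributions}

For a class of discrete channels in which Encoder 2 has a link of its own, we show that $C_0$ is reached exactly when the link can carry the optimal backward channel of each state, up to a relabeling of the inputs (Theorem~\ref{thm:dm}). This is a short consequence of the capacity region of \cite{ZPS12}, and it gives the exact threshold in the binary example of that paper.

Our main result, Theorem~\ref{thm:main}, is for the channel $Y=X_1+X_2+S+Z$ with continuous interference and smooth noise, under the assumptions of Section~\ref{sec:addmodel}. It states that the largest individual rate at common rate $R_c$ is
\begin{equation}
C_0-\Big(\frac K2\,\EP(S)\,\EP(G)+o(1)\Big)\frac{e^{2R_c}}{P_2}
\qquad\text{as } P_2e^{-2R_c}\to\infty .
\end{equation}
Here $\EP$ is entropy power, $G$ is the capacity-achieving output of the interference-free channel, and $K$ is a Fisher-type information computed from that channel alone. Under these assumptions $K>0$ unless the noise is Gaussian and Encoder 1 has a power constraint. Thus the uselessness of strictly causal states found in \cite{ZPS12} does not survive the replacement of the power constraint by a finite constellation or a peak constraint. To our knowledge, neither the constant nor the order of this gap was known.

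The direct part evaluates the region of \cite{ZPS12} with a fine description of the state, in the manner of high-resolution source coding \cite{LZ94,Z96}. The undescribed part of the state is a weak interference. The sensitivity of capacity to weak \emph{unknown} noise was studied in \cite{PPV95}; here the weak interference is known to Encoder 1, which adapts to it.

The converse is the main difficulty. The alphabets of the auxiliary variables grow without bound, so an expansion around one scheme proves nothing about the others. We use the backward-channel form of the Gel'fand--Pinsker functional, familiar from Blahut--Arimoto algorithms \cite{DYW04}, to write the loss as a distortion between the state and a decoding rule. We then show that no rule can serve two distinct states well. The rule is eliminated by conditioning on an unordered pair of outputs, a device from semiparametric statistics \cite{LQ00}. The resulting bound on the diameter of the distortion balls gives the exact constant.

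\subsection{Outline and Notation}

Section~\ref{sec:model} gives the definitions. Sections~\ref{sec:dm} and~\ref{sec:add} treat discrete and additive channels, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

Logarithms are natural. We write $h(\cdot)$ for differential entropy, $\EP(X)=e^{2h(X)}/(2\pi e)$, $h_b$ for binary entropy, and $p*q=p(1-q)+q(1-p)$ for $p,q\in[0,1]$. Between functions or measures, $*$ is convolution. The translate $f(\cdot-x)$ of a density $f$ is written $f_x$. The letter $c$ denotes positive constants that may change from line to line.

\section{System Model and Definitions}\label{sec:model}

The channel $W_{Y|X_1,X_2,S}$ is memoryless and the states are i.i.d. The messages $W_c$ and $W_1$ are uniform, and independent of each other and of the states.

\begin{definition}
A code of length $n$ consists of maps that produce $X_1^n$ from $(W_c,W_1,S^n)$, each $X_{2,i}$ from $(W_c,S^{i-1})$, and an estimate of $(W_c,W_1)$ from $Y^n$. The capacity region $\mc C$ is the closure of the set of rate pairs $(R_c,R_1)$ for which the average error probability can be made to vanish under the input constraints.
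\end{definition}

We use the following result \cite[Theorem 1 and Proposition 1]{ZPS12}. For finite alphabets, $\mc C$ consists of the nonnegative pairs with
\begin{equation}\label{eq:region}
\begin{aligned}
R_1&\le I(U;Y|V,X_2)-I(U;S|V,X_2),\\
R_c+R_1&\le I(U,V,X_2;Y)-I(U,V,X_2;S)
\end{aligned}
\end{equation}
for some finite-valued $(U,V,X_1,X_2)$ such that $X_2$ is independent of $S$ and $(U,V)\leftrightarrow(S,X_1,X_2)\leftrightarrow Y$. Strictly feasible average cost constraints are included in the usual way, by imposing them on the laws of $X_1$ and $X_2$.

\section{Discrete Memoryless Case}\label{sec:dm}

\subsection{Threshold Rate}

Let all alphabets be finite, and let every state have positive probability. The output is $Y=(Y_1,Y_2)$, with law $W(y_1|x_1,s)W_2(y_2|x_2)$, and each input may have an average cost constraint. Let $R_0$ be the capacity of $W_2$, and let $C_0=\max I(X_1;Y_1|S)$.

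We assume that $W$ is strictly positive and that, for each $s$, the rows $W(\cdot|x,s)$ are linearly independent. Then $I(X_1;Y_1|S)$ is strictly concave in the input law and has a unique maximizer $P^*(x|s)$. Let $g(y|s)$ be the resulting output law, and put
\begin{equation}
p_{s,x}(y)=\frac{P^*(x|s)W(y|x,s)}{g(y|s)},\qquad
\Pi(s)=\{p_{s,x}:\ P^*(x|s)>0\}.
\end{equation}
The set of functions $\Pi(s)$ is the backward channel of state $s$ with its input labels erased.

\begin{theorem}\label{thm:dm}
Under these assumptions, for $R_c\ge0$, the pair $(R_c,C_0)$ belongs to $\mc C$ if and only if
\begin{equation}
R_0-R_c\ \ge\ H(\Pi(S)|Y_1),
\end{equation}
where $Y_1$ has law $g(\cdot|s)$ given $S=s$.
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:dm}.

\subsection{Example}

Take the channel of \cite[Section III-B]{ZPS12}: $Y_1=X_1\oplus S\oplus Z$ and $Y_2=X_2$, where $S$ is a fair bit, $Z$ is Bernoulli$(p)$, and the inputs have relative weights at most $q_1$ and $q_2$. Let $0<p,q_1<1/2$ and $0<q_2\le1/2$. In \cite{ZPS12} the rate $C_0=h_b(p*q_1)-h_b(p)$ is achieved with a uniform $X_2$, which needs $q_2=1/2$.

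\textit{Claim:} The individual rate $C_0$ is achievable if and only if $q_2\ge p*q_1$.

\textit{Proof:} The optimal input is Bernoulli$(q_1)$ in both states. Write $p_{0,1}=(\alpha,\beta)$, so that $\alpha<\beta$. Then $\Pi(0)=\{(\alpha,\beta),(1-\alpha,1-\beta)\}$, and $\Pi(1)$ is obtained by exchanging the coordinates. The two sets agree only if $\alpha+\beta=1$. This fails because $\frac{\alpha\beta}{(1-\alpha)(1-\beta)}=\big(\frac{q_1}{1-q_1}\big)^2<1$. Hence $H(\Pi(S)|Y_1)=H(S|Y_1)=h_b(p*q_1)$, while $R_0=h_b(q_2)$. \qed

\section{Memoryless Additive Case}\label{sec:add}

\subsection{Channel Model}\label{sec:addmodel}

All signals are now real, and
\begin{equation}
Y_i=X_{1,i}+X_{2,i}+S_i+Z_i,\qquad \sum_{i=1}^n X_{2,i}^2\le nP_2 .
\end{equation}
The noise is i.i.d.\ and independent of the states and messages. We assume the following throughout.
\begin{itemize}
\item The state $S$ has a density, finite variance and finite differential entropy.
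\item The noise $Z$ has finite variance and density $f=e^{\varphi}$, where $\varphi\in C^2(\R)$, $\varphi''$ is bounded, and $\varphi''(z)$ has a limit as $z\to+\infty$.
\end{itemize}
Gaussian noise, finite Gaussian mixtures, logistic noise and Student noise of finite variance all qualify. Let $J=\E\varphi'(Z)^2$ be the Fisher information of the noise. Encoder 1 takes its symbols from a set $\mc X$ and obeys one of three constraints:
\begin{itemize}
\item[(P)] $\mc X=\R$ and $\sum_i X_{1,i}^2\le nP_1$, with $P_1>0$;
\item[(F)] $\mc X$ is finite, with at least two points;
\item[(A)] $\mc X=[-A,A]$ with $A>0$; in this case we also assume that $f$ is log-concave.
\end{itemize}
We call Gaussian noise under (P) the \emph{Costa case}. Let $C_0=\sup I(X;X+Z)$ be the interference-free capacity under the given constraint, and call the maximizing laws \emph{optimal}. Let $C_1(R_c,P_2)$ be the largest $R_1$ with $(R_c,R_1)\in\mc C$.

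The next proposition collects the usual Kuhn--Tucker conditions (compare \cite{S71}) and the regularity that we need.

\begin{proposition}\label{prop:kkt}\mbox{}
\begin{enumerate}
\item There is a density $g=e^\gamma$ such that a law $P$ on $\mc X$ is optimal if and only if $f*P=g$. The optimal laws form a nonempty weakly compact set, and none is a point mass.
\item We have $\gamma\in C^2(\R)$ and $|\gamma(y)|+\gamma'(y)^2+|\gamma''(y)|\le c(1+y^2)$. Hence
\[
\iota(x):=D(f_x\|g)=-\E\gamma(x+Z)-h(Z)
\]
is of class $C^2$ and can be differentiated twice under the expectation.
\item There is a number $\nu$, positive under (P) and zero under (F) and (A), such that
\[
\sigma(x):=C_0+\nu(x^2-P_1)-\iota(x)
\]
is nonnegative on $\mc X$ and vanishes on the support of every optimal law. Under (P), optimal laws have second moment $P_1$.
\item Under (A), $\sigma'(A)<0<\sigma'(-A)$.
\end{enumerate}
\end{proposition}

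\textbf{Proof:} See Appendix~\ref{app:kkt}.

Let $G$ have density $g$. A point of $\mc X$ is \emph{free} if it lies in the interior of $\mc X$, and \emph{pinned} otherwise. For $x\in\mc X$ with $\sigma(x)=0$, define
\begin{equation}\label{eq:kappa}
\kappa(x)=\min_{\tau}\Big\{\Var\big[\gamma'(x+Z)-(1+\tau)\varphi'(Z)\big]+\sigma''(x)\tau^2\Big\},
\end{equation}
where $\tau$ ranges over $\R$ if $x$ is free, and $\tau=0$ if $x$ is pinned. Since $\sigma''\ge0$ at free zeros of $\sigma$, we have $\kappa\ge0$. Finally, let
\begin{equation}\label{eq:K}
K=\inf\{\E\kappa(X):\ X\text{ has an optimal law}\}.
\end{equation}

\begin{proposition}\label{prop:K}
At a free point, the minimizer in \eqref{eq:kappa} is $\tau(x)=-1+2\nu/(J+\sigma''(x))$. With $\tau(x)=0$ at pinned points, every optimal $X$ satisfies $\E\iota'(X)=0$ and
\begin{equation}\label{eq:Kalt}
\E\kappa(X)=\E\Big[\big(J-\iota''(X)\big)\big(1+\tau(X)\big)^2+2\nu\tau(X)^2-\iota'(X)^2\Big].
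\end{equation}
The infimum in \eqref{eq:K} is attained, and $K=0$ exactly in the Costa case.
\end{proposition}

\textbf{Proof:} See Appendix~\ref{app:K}.

\subsection{Gap to the Interference-Free Rate}

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:addmodel}, if $R_c\ge0$ and $P_2$ vary so that $P_2e^{-2R_c}\to\infty$, then
\begin{equation}\label{eq:main}
P_2\,e^{-2R_c}\,\big(C_0-C_1(R_c,P_2)\big)\ \longrightarrow\ \frac K2\,\EP(S)\,\EP(G).
\end{equation}
Outside the Costa case the limit is positive, and $C_1(0,P_2)<C_0$ for every finite $P_2\ge0$.
\end{theorem}

\textbf{Proof:} The key step of the converse is Proposition~\ref{prop:two} below. The complete proof is in Appendix~\ref{app:main}.

\begin{corollary}
Outside the Costa case, $C_1(0,P_2)$ is strictly increasing on $[0,\infty)$. For every $P_2>0$, the region $\mc C$ is then strictly larger than the capacity region without states at Encoder 2.
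\end{corollary}

\textbf{Proof:} The function is nondecreasing, and it is concave by time sharing. By Theorem~\ref{thm:main} it tends to $C_0$ without reaching it, so it is constant on no interval. If Encoder 2 has no states, fix the best value of $W_c$. Then $X_2^n$ is a known sequence, which the decoder can subtract, so $R_1\le C_1(0,0)$. \qed

\begin{remark}
In the direct part, Encoder 2 describes the state up to a small error, which Encoder 1 knows in advance. Encoder 1 responds in two ways. It moves each free input point $x$ by $\tau(x)$ times the error, and it tilts the probability of $x$ in proportion to $\iota'(x)$ times the error. The converse shows that, to leading order, no code does better. \qed
\end{remark}

For the converse, call a finite family $a=(a_u)$ of measurable functions $a_u:\R\to[0,1]$ with $\sum_u a_u=1$ a \emph{decoding rule}. Its \emph{distortion} at the state $s$ is
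\begin{equation}\label{eq:ell}
\ell_a(s)=C_0-\log\sum_u\ \sup_{x\in\mc X}\ \exp\Big(\E\log a_u(s+x+Z)-\nu(x^2-P_1)\Big).
\end{equation}
Let $\Lambda(\Delta)=\inf_a[\ell_a(0)+\ell_a(\Delta)]$, where the rules may have any size. By translation, $\ell_a(s)+\ell_a(s')\ge\Lambda(|s-s'|)$ for all $a,s,s'$.

\begin{proposition}\label{prop:two}
Every distortion $\ell_a$ is nonnegative. Moreover:
\begin{enumerate}
\item $\liminf_{\Delta\downarrow0}\Lambda(\Delta)/\Delta^2\ge K/4$.
\item Outside the Costa case, $\Lambda$ is bounded away from zero on compact subsets of $(0,\infty)$.
\end{enumerate}
\end{proposition}

\textbf{Proof:} See Appendix~\ref{app:two}.

\subsection{Examples}

\subsubsection{Gaussian noise and a finite constellation}
Let $Z\sim\mc N(0,N)$, let $X$ be optimal, $G=X+Z$ and $\hat X=\E[X|G]$. Then $\gamma'(G)-\varphi'(Z)=(\hat X-X)/N$, so
\begin{equation}
K=\E\Var(\hat X|X)/N^2 .
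\end{equation}
Of the mean square error $\E(\hat X-X)^2$, only the variance part enters $K$. The tilt at Encoder 1 removes the bias part.

For $\mc X=\{\pm\sqrt{P_1}\}$ and $S\sim\mc N(0,Q)$, put $\rho=P_1/N$ and $m=\E\tanh(\rho+\sqrt\rho\,\zeta)$ with $\zeta\sim\mc N(0,1)$. Since $\E\hat X^2=\E X\hat X=P_1m$, we get $K=P_1m(1-m)/N^2$. Also $\EP(G)=Ne^{2C_0}$. Therefore
\begin{equation}
C_0-C_1(R_c,P_2)\ \sim\ \frac{\rho\,m(1-m)}2\cdot\frac{Q}{P_2}\,e^{2(C_0+R_c)} .
\end{equation}

\subsubsection{Peak constraint}
At free zeros of $\sigma$ we have $\tau=-1$ and $\iota'=0$. Only the endpoints contribute to \eqref{eq:Kalt}, and for an $X$ that attains \eqref{eq:K},
\begin{equation}
K=\sum_{x=\pm A}\Pr(X=x)\,\big[J-\iota''(x)-\iota'(x)^2\big].
\end{equation}

\subsubsection{Power constraint}
All points are free and $\iota'(X)=2\nu X$. For an $X$ that attains \eqref{eq:K},
\begin{equation}
K=2\nu-4\nu^2\Big(P_1+\E\frac1{J+\sigma''(X)}\Big).
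\end{equation}
For Gaussian noise of variance $N$ we have $2\nu=1/(P_1+N)$, $J=1/N$ and $\sigma\equiv0$. This gives $K=0$, in agreement with \cite[Theorem 4]{ZPS12}.

\section{Conclusions}\label{sec:concl}

We asked what the strictly causal encoder must spend so that the informed encoder can transmit as if the receiver knew the states. For the discrete channels of Section~\ref{sec:dm}, the answer is the conditional entropy of the unlabeled backward channel. For the additive channels of Section~\ref{sec:add}, outside the Costa case, no finite power is enough, and the gap decays like $e^{2R_c}/P_2$ with the constant in \eqref{eq:main}. Our proofs use the smoothness and positivity of the noise density. They do not cover, for example, uniform or exponential noise.

\appendix

\subsection{Proof of Theorem~\ref{thm:dm}}\label{app:dm}

Take any variables allowed in \eqref{eq:region}, and put $\bar V=(V,X_2)$. Given $X_2$, the output $Y_2$ is independent of everything else. By the chain rule, the first bound in \eqref{eq:region} equals
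\begin{equation}\label{eq:dm1}
I(X_1;Y_1|S)-I(\bar V;Y_1|S)-I(X_1;Y_1|U,\bar V,S)-I(U;S|\bar V,Y_1).
\end{equation}
The second bound minus the first equals
\begin{equation}\label{eq:dm2}
I(\bar V;Y)-I(\bar V;S)\le R_0+I(\bar V;Y_1|S)-I(\bar V;S|Y_1).
\end{equation}

\subsubsection{Direct Part}
Let $X_1$ follow $P^*$, let $V=\Pi(S)$ and $U=p_{S,X_1}$, and let $X_2$ be independent of these and capacity-achieving for $W_2$. The pair $(U,S)$ determines $X_1$, and $\Pr(U=p|S=s,Y_1=y)=p(y)$ for $p\in\Pi(s)$. So the last three terms of \eqref{eq:dm1} vanish. The left side of \eqref{eq:dm2} equals $R_0-H(\Pi(S)|Y_1)$.

\subsubsection{Converse Part}
Suppose that $(R_c,C_0)$ satisfies \eqref{eq:region}. Then $X_1$ follows $P^*$ and the last three terms of \eqref{eq:dm1} vanish. By linear independence of the rows, $X_1$ has law $P^*(\cdot|S)$ given $(\bar V,S)$, and $X_1=x(U,\bar V,S)$ for some function $x$. For $(v,s)$ of positive probability and all $u,y$,
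\[
P(u|v,y)=P(u|v,s,y)=P(u|v,s)\,\frac{W(y|x(u,v,s),s)}{g(y|s)} .
\]
Two nonzero functions $P(u|v,\cdot)$ are thus proportional exactly when they have the same $x(u,v,s)$. Summing each class of proportional functions gives the set $\Pi(s)$. So $\Pi(S)$ is a function of $\bar V$, and \eqref{eq:dm2} yields $R_c\le R_0-H(\Pi(S)|Y_1)$. \qed

\subsection{Proof of Proposition~\ref{prop:kkt}}\label{app:kkt}

\textit{Part 1:} Differential entropy is weakly upper semicontinuous on laws with bounded second moments. Indeed, $h(Y)=\log2+\E|Y|-D(P_Y\|\tfrac12e^{-|\cdot|})$. The admissible input laws form a weakly compact convex set, so the optimal ones form a nonempty compact set. By strict concavity of $h$, they share one output density $g$. Conversely, $f*P=g$ fixes the first two moments of $P$ and the mutual information. Distinct translates of $f$ differ, so $C_0>0$ and no point mass is optimal.

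\textit{Part 2:} Let $|\varphi''|\le M$. Integrating $f(z+t)\ge\exp(\varphi(z)+t\varphi'(z)-Mt^2/2)$ over $t$ gives
\begin{equation}\label{eq:score}
\varphi'(z)^2\le2M\big(c_M-\varphi(z)\big),\qquad c_M=\tfrac12\log\tfrac M{2\pi}.
\end{equation}
Hence $f,f',f''$ are bounded and continuous, and $g$ is positive and of class $C^2$. Let $X$ be optimal, and let $\E_y$ and $\Var_y$ refer to its law given $X+Z=y$. Then
\[
\gamma'(y)=\E_y\varphi'(y-X),\qquad \gamma''(y)=\E_y\varphi''(y-X)+\Var_y\varphi'(y-X).
\]
The difference $\E_y\varphi(y-X)-\gamma(y)$ is a relative entropy, so it is nonnegative. Thus \eqref{eq:score} gives $\E_y\varphi'(y-X)^2\le2M(c_M-\gamma(y))$. By Jensen's inequality, $c_M\ge\gamma(y)\ge\E\varphi(y-X)\ge-c(1+y^2)$. The stated bounds follow.

\textit{Part 3:} Under (P), the capacity is concave and unbounded in $P_1$. Let $\nu>0$ be a supergradient at $P_1$. In the other cases let $\nu=0$. Every input on $\mc X$ of finite power then has $I(X;X+Z)\le C_0+\nu(\E X^2-P_1)$. Under (P) this forces $\E X^2=P_1$ for optimal $X$.

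Apply the inequality to $(1-\epsilon)P+\epsilon\delta_x$, where $P$ is optimal, and let $g^\epsilon$ be the output density. The mutual information is $(1-\epsilon)(C_0+D(g\|g^\epsilon))+\epsilon D(f_x\|g^\epsilon)$. Therefore $D(f_x\|g^\epsilon)\le C_0+\nu(x^2-P_1)$. Letting $\epsilon\to0$ gives $\sigma(x)\ge0$, by lower semicontinuity. Since $\int\sigma\,dP=0$ and $\sigma$ is continuous, $\sigma$ vanishes on the support of $P$.

\textit{Part 4:} Since $\varphi'$ is nonincreasing and $X\le A$, we have $\gamma'(A+z)=\E_{A+z}\varphi'(z+A-X)\le\varphi'(z)$. Equality for all $z$ would make $\varphi'$ periodic, hence constant, which is impossible. As $\E\varphi'(Z)=0$, we get $\sigma'(A)=\E\gamma'(A+Z)<0$. The same argument applies at $-A$. \qed

\subsection{Proof of Proposition~\ref{prop:K}}\label{app:K}

The growth bounds of Proposition~\ref{prop:kkt} justify the integrations by parts
\begin{gather*}
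\E\varphi'(Z)=\E\gamma'(G)=0,\qquad \E\varphi''(Z)=-J,\qquad \E\gamma''(G)=-\E\gamma'(G)^2,\\
\E[\gamma'(x+Z)\varphi'(Z)]=-\E\gamma''(x+Z)=\iota''(x).
\end{gather*}
In particular $\E\iota'(X)=-\E\gamma'(G)=0$. Since $\sigma''=2\nu-\iota''$, the expression in braces in \eqref{eq:kappa} equals
\[
\Var\gamma'(x+Z)-\iota''(x)+(J-\iota''(x))(1+\tau)^2+2\nu\tau^2 .
\]
At a free zero of $\sigma$, the coefficient of $\tau^2$ is $J+\sigma''(x)\ge J>0$, and minimizing gives $\tau(x)$. Note that $\tau(\cdot)$ is bounded. Now average over $X$, using $\E\Var(\gamma'(X+Z)|X)=\E\gamma'(G)^2-\E\iota'(X)^2$ and $\E\iota''(X)=\E\gamma'(G)^2$. This gives \eqref{eq:Kalt}.

Pinned zeros of $\sigma$ are isolated among its zeros in $\mc X$. So $\kappa$ is continuous and nonnegative on that closed set, and the infimum \eqref{eq:K} is attained by compactness.

In the Costa case $\sigma\equiv0$ and $\gamma',\varphi'$ are affine, so $K=0$. Conversely, let $K=0$. Then $\kappa$ vanishes at two points $x_1\ne x_2$, so $\gamma'(y)=\alpha_j\varphi'(y-x_j)+\beta_j$ for all $y$ and $j=1,2$. We have $\alpha_j\neq0$ because $g$ is integrable. Thus $\alpha_1\varphi''(y-x_1)=\alpha_2\varphi''(y-x_2)$. Comparing suprema of absolute values gives $|\alpha_1|=|\alpha_2|$, so $\varphi''$ has period $2(x_1-x_2)$. Since it has a limit, it is constant. Hence $Z$ is Gaussian and $\gamma'$ is affine.

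For Gaussian noise of variance $N$, the function
\begin{equation}\label{eq:tweedie}
\E_yX=y-\E Z+N\gamma'(y)
\end{equation}
is strictly increasing, with derivative $\Var_y(X)/N$. Here it is also affine, hence unbounded. This excludes (F) and (A). \qed

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Discard the $a_u$ that vanish almost everywhere. Put $w_u(s)=\int a_ug_s$ and $k_{u,s}=a_ug_s/w_u(s)$. Then $\sum_uw_u(s)k_{u,s}=g_s$ and
\[
\E\log a_u(s+x+Z)=\log w_u(s)+\iota(x)-D(f_{s+x}\|k_{u,s}).
\]
Consequently
\begin{equation}\label{eq:ell2}
e^{-\ell_a(s)}=\sum_uw_u(s)\exp\Big(-\inf_{x\in\mc X}\big[D(f_{s+x}\|k_{u,s})+\sigma(x)\big]\Big)\le1 ,
\end{equation}
which shows that $\ell_a\ge0$.

\textit{Step 1: Eliminating the rule.}
For $\Delta\ge0$ and $x,x'\in\mc X$, put
\[
\alpha(y)=\varphi(y-x)-\varphi(y-\Delta-x'),\qquad\beta(y)=\gamma(y)-\gamma(y-\Delta),
\]
and
\[
T_\Delta(x,x')=\frac12\iint f_x(y)f_{\Delta+x'}(y')\Big[\tanh\frac{\alpha(y)-\alpha(y')}2-\tanh\frac{\beta(y)-\beta(y')}2\Big]^2dy\,dy' .
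\]
This function is continuous in $(\Delta,x,x')$, and it vanishes only if $\alpha-\beta$ is constant. We claim that, for every rule and every $u$,
\begin{equation}\label{eq:swap}
D(f_x\|k_{u,0})+D(f_{\Delta+x'}\|k_{u,\Delta})\ge T_\Delta(x,x').
\end{equation}
We may assume that $a_u>0$ almost everywhere, since otherwise the left side is infinite. The left side is $D(f_x\otimes f_{\Delta+x'}\|k_{u,0}\otimes k_{u,\Delta})$. Condition on the unordered pair $\{y,y'\}$. Under the first product law, the order $(y,y')$ has log-odds $\alpha(y)-\alpha(y')$. Under the second, the factor $a_u(y)a_u(y')$ cancels, and the log-odds are $\beta(y)-\beta(y')$. An event with log-odds $t$ has probability $(1+\tanh\frac t2)/2$. The chain rule and Pinsker's inequality for Bernoulli laws now give \eqref{eq:swap}.

Write $B_\Delta(x,x')=T_\Delta(x,x')+\sigma(x)+\sigma(x')$.

\textit{Step 2: A limit of good rules.}
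Let $0<\Delta_n\to\Delta\in[0,\infty)$, and take rules $a^n$ with $\lambda_n:=\ell_{a^n}(0)+\ell_{a^n}(\Delta_n)\to0$. Suppressing $n$, write $w_u,k_u$ for the quantities at $s=0$, and $w'_u$ for the weight at $s=\Delta_n$. Choose $x_u$ and $x'_u$ that attain the two infima in \eqref{eq:ell2} within $\Delta_n^2/n$, and let $d_u,d'_u\in[0,\infty]$ be the attained values. Then
\begin{equation}\label{eq:budget}
\sum_uw_u(1-e^{-d_u})+\sum_uw'_u(1-e^{-d'_u})\le\lambda_n+2\Delta_n^2/n .
\end{equation}
Let $\pi_n=\sum_u\min(w_u,w'_u)\,\delta_{(x_u,x'_u)}$. By \eqref{eq:swap}, \eqref{eq:budget} and the subadditivity of $1-e^{-t}$,
\begin{equation}\label{eq:pi}
\int\big(1-e^{-B_{\Delta_n}}\big)\,d\pi_n\le\lambda_n+2\Delta_n^2/n .
\end{equation}

The Bretagnolle--Huber inequality $\|p-q\|_1\le2\sqrt{1-e^{-D(p\|q)}}$ and \eqref{eq:budget} give $\sum_uw_u\|f_{x_u}-k_u\|_1\to0$. So $P_n=\sum_uw_u\delta_{x_u}$ satisfies $f*P_n\to g$ in $L^1$. The laws $P_n$ are therefore tight, and their limit points are optimal. The same holds for $\sum_uw'_u\delta_{x'_u}$. Along a subsequence, $P_n\to P$ and $\pi_n\to\pi$ weakly, with $P$ optimal.

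The function $m_\Delta(x)=\int f_x\min(1,g_\Delta/g)$ is positive and continuous in $(\Delta,x)$, and $m_0=1$. We have
\[
\min(1,w'_u/w_u)\ge\int k_u\min(1,g_{\Delta_n}/g)\ge m_{\Delta_n}(x_u)-\|f_{x_u}-k_u\|_1 .
\]
Hence the first marginal $\pi^{(1)}$ of $\pi$ satisfies
\begin{equation}\label{eq:marg}
m_\Delta(x)P(dx)\le\pi^{(1)}(dx)\le P(dx).
\end{equation}

\textit{Step 3: Proof of Part 1.}
Let $\Delta_n\to0$. We first show that, if $(x_n,x'_n)\to(x,x')$ in $\mc X^2$ and $\sigma(x)=0$, then
\begin{equation}\label{eq:liminf}
\liminf_n\Delta_n^{-2}B_{\Delta_n}(x_n,x'_n)\ge\kappa(x)/4 .
\end{equation}
If $x'\ne x$, then $T_0(x,x')>0$ and the left side is infinite. So let $x'=x$. Pass to a subsequence that realizes the lower limit and on which $\tau_n=(x'_n-x_n)/\Delta_n\to\tau\in[-\infty,\infty]$. Put $t_n=(1+\tau_n)\Delta_n$, which tends to $0$. For each $y$,
\[
\alpha(y)=t_n\big(\varphi'(y-x)+o(1)\big),\qquad\beta(y)=\Delta_n\big(\gamma'(y)+o(1)\big).
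\]
If $\tau$ is infinite, Fatou's lemma gives $\liminf t_n^{-2}T_{\Delta_n}(x_n,x'_n)\ge J/4$, and the left side of \eqref{eq:liminf} is again infinite. If $\tau$ is finite, Fatou's lemma gives
\[
\liminf_n\Delta_n^{-2}T_{\Delta_n}(x_n,x'_n)\ge\tfrac14\Var\big[\gamma'(x+Z)-(1+\tau)\varphi'(Z)\big].
\]
It remains to account for $\sigma$ when $\tau$ is finite. There are three cases.
\begin{itemize}
\item If $x$ is free, then
\[
\sigma(x_n)+\sigma(x'_n)\ge\sigma(x_n)+\sigma(x'_n)-2\sigma\big(\tfrac{x_n+x'_n}2\big)=\tfrac14\sigma''(x)\tau^2\Delta_n^2+o(\Delta_n^2).
\]
\item Under (F), $x_n=x'_n$ eventually, so $\tau=0$.
\item If $x=\pm A$ under (A), Proposition~\ref{prop:kkt}, Part 4, gives $\sigma(x_n)+\sigma(x'_n)\ge c|\tau_n|\Delta_n$ eventually. So either $\tau=0$ or the left side of \eqref{eq:liminf} is infinite.
\end{itemize}
This proves \eqref{eq:liminf}. Since $\Delta_n\to0$, it also holds with $1-e^{-B}$ in place of $B$.

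To prove Part 1, it is enough to consider rules with $\lambda_n/\Delta_n^2$ converging to a finite limit. Step 2 applies, and $\pi^{(1)}=P$ by \eqref{eq:marg}. Normalize the $\pi_n$, whose masses tend to $1$, and realize their convergence almost surely by Skorokhod's theorem. Then \eqref{eq:pi}, \eqref{eq:liminf} and Fatou's lemma give
\[
\lim_n\lambda_n/\Delta_n^2\ge\tfrac14\int\kappa\,dP\ge K/4 .
\]

\textit{Step 4: Proof of Part 2.}
Suppose that $\Lambda$ is not bounded away from zero on some compact subset of $(0,\infty)$. Then Step 2 applies with $\Delta>0$, and $B_\Delta=0$ holds $\pi$-almost everywhere by \eqref{eq:pi}. By \eqref{eq:marg}, $\pi^{(1)}$ is not concentrated at one point. So there are $x_1\ne x_2$ and $z_1,z_2$ such that, for $j=1,2$,
\begin{equation}\label{eq:fe}
\varphi(y-x_j)-\varphi(y-z_j)=\gamma(y)-\gamma(y-\Delta)+\text{const},\qquad y\in\R .
\end{equation}
The right side is not constant, since $g$ is a probability density. Hence $z_j\ne x_j$, and the measure $\mu=\delta_{x_1}-\delta_{z_1}-\delta_{x_2}+\delta_{z_2}$ has an atom at $x_1$.

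Let $\psi=\varphi''-\lim_{z\to+\infty}\varphi''(z)$. Differentiating \eqref{eq:fe} twice and subtracting gives $\mu*\psi=0$. The Fourier transform of the bounded function $\psi$ is thus supported on the real zeros of the nonzero entire function $\hat\mu$, which have no accumulation point. Let $\chi$ be a Schwartz function with compactly supported transform. Then $\chi*\psi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to $0$ at $+\infty$, so it vanishes. As $\chi$ is arbitrary, $\psi=0$, and $Z$ is Gaussian.

Now \eqref{eq:fe} shows that $\gamma'(y)-\gamma'(y-\Delta)$ is constant. The strictly increasing function \eqref{eq:tweedie} therefore has constant increments over steps of length $\Delta$, and it is unbounded. This excludes (F) and (A), and leaves only the Costa case. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection{Direct Part}

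We first check that \eqref{eq:region} remains achievable for real variables that meet the input constraints, provided that $I(U;S,V,X_2)$ and $I(U,V,X_2;S)$ are finite. Write the first bound as $I(U;Y,V,X_2)-I(U;S,V,X_2)$. Round $S,U,V,X_1,X_2$ toward zero on finite grids, leaving $X_1$ unchanged under (F). Redraw the true state from its law given its rounded value, form the output, and round it too. This is a finite-alphabet channel whose state is the rounded $S$, and the terminals can emulate it. As the grids become finer and wider, the joint law converges weakly to the original one. The terms containing $Y$ are lower semicontinuous, and the terms containing $S$ do not exceed their original values, by data processing. The assertion follows.

\textit{Choice of the variables.}
Let $X\sim P$ attain \eqref{eq:K}. Let $b$ be a bounded measurable function with $\E b(X)=0$. Let $\xi$ be a bounded random variable with mean $0$, variance $1$ and finite differential entropy. For small $\delta>0$, give $U$ the conditional law $(1+\delta\xi b(u))P(du)$ given $\xi$, so that $U\sim P$. Take $(U,\xi)$, $S$ and $X_2\sim\mc N(0,P_2)$ independent, and set
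\[
V=S-\delta\xi,\qquad X_1=U+e,\qquad e=\delta\xi\,\tau(U)+\theta\delta^2\operatorname{sgn}U .
\]
Under (F) and (A) we take $\theta=0$. Then $X_1\in\mc X$ for small $\delta$, because pinned points do not move and the free zeros of $\sigma$ stay away from $\pm A$. Under (P), uniformly for bounded $\theta$,
\[
\E X_1^2=P_1+\delta^2\big(2\E[X\tau(X)b(X)]+\E\tau(X)^2+2\theta\,\E|X|\big)+O(\delta^3).
\]
Since $\E|X|>0$, we can choose a bounded $\theta=\theta(\delta)$ with $\E X_1^2=P_1$.

\textit{Individual rate.}
Put $\epsilon=\delta\xi+e$, so that $|\epsilon|\le c\delta$, and let $\tilde G=Y-X_2-V=U+\epsilon+Z$. Since $f(y-u)P(du)/g(y)$ is a probability kernel,
\[
I(U;Y,V,X_2)\ge I(U;\tilde G)\ge\E\log\frac{f(\tilde G-U)}{g(\tilde G)}
=\E\,\iota(U+\epsilon)+\E[\varphi(Z+\epsilon)-\varphi(Z)].
\]
The last expectation is $-\frac J2\E\epsilon^2+o(\delta^2)$.

Subtract the zero term $\nu(\E X_1^2-P_1)$ and expand to second order. The remainder has mean $o(\delta^2)$ by dominated convergence, as $|\iota''(x)|\le c(1+x^2)$. Almost surely $\sigma(U)=0$, and $\sigma'(U)e=0$ because $\sigma'(U)=0$ at free points and $e=0$ at pinned ones. The lower bound becomes
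\begin{align*}
&C_0+\delta\,\E[\xi\iota'(U)]-\tfrac12\E\big[(J-\iota''(U))\epsilon^2+2\nu e^2\big]+o(\delta^2)\\
&\qquad=C_0+\delta^2\,\E[b(X)\iota'(X)]-\tfrac{\delta^2}2\big(K+\E\iota'(X)^2\big)+o(\delta^2),
\end{align*}
where we used \eqref{eq:Kalt}. Also $I(U;S,V,X_2)=I(U;\xi)=\frac{\delta^2}2\E b(X)^2+O(\delta^3)$. The first bound in \eqref{eq:region} is therefore at least
\begin{equation}\label{eq:R1ach}
C_0-\frac{\delta^2}2\Big(K+\E\big(b(X)-\iota'(X)\big)^2\Big)+o(\delta^2).
\end{equation}

\textit{Common rate.}
The second bound in \eqref{eq:region} minus the first is
\[
I(V,X_2;Y)-I(V;S)\ge\tfrac12\log(2\pi eP_2)-h(\tilde G)-h(V)+h(\delta\xi).
\]
As $\delta\to0$, we have $h(\tilde G)\le-\E\gamma(\tilde G)\to h(G)$, and $\limsup h(V)\le h(S)$ by upper semicontinuity. In particular $I(U,V,X_2;S)\le I(V;S)+I(U;\xi)$ is finite. None of the error terms depends on $P_2$ or $R_c$ except through $\delta$.

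Fix $\eta>0$ and choose
\[
\delta^2=(1+\eta)\,\frac{\EP(S)\EP(G)}{\EP(\xi)}\cdot\frac{e^{2R_c}}{P_2}.
\]
For large $P_2e^{-2R_c}$ the difference of the two bounds exceeds $R_c$, so $C_1(R_c,P_2)$ is at least \eqref{eq:R1ach}. Take the upper limit in \eqref{eq:main}. Then let $\eta\to0$, let $\EP(\xi)\to1$ through rescaled truncated Gaussians, and let $b\to\iota'$ in $L^2(P)$. The last step is possible because $\E\iota'(X)=0$. Thus the upper limit is at most $\frac K2\EP(S)\EP(G)$.

\subsubsection{Converse Part}

Take codes of rates $(R_c,R_1)$ with vanishing error probability, and put $\Gamma=C_0-R_1$.

\textit{Single-letter bounds.}
We use the auxiliary variables of \cite{ZPS12}. Let $W$ be either $W_c$ or $(W_c,W_1)$. Csisz\'ar's sum identity gives
\begin{equation}\label{eq:csiszar}
I(W;Y^n)=\sum_{i=1}^n\Big[I(W,S^{i-1};Y_i|Y_{i+1}^n)-I(W,S^{i-1},Y_{i+1}^n;S_i)\Big].
\end{equation}
All terms are finite, being at most $I(W,S^n;Y^n)\le h(Y^n)-nh(Z)$.

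Let $T$ be an independent uniform time index. Put $U=W_1$ and $V=(T,W_c,S^{T-1},Y_{T+1}^n)$, and let $S,X_1,X_2,Z,Y$ be the symbols at time $T$. Then $X_2$ is a function of $V$, and $Z$ is independent of $(U,V,S,X_1)$. Apply Fano's inequality to \eqref{eq:csiszar} with $W=W_c$, and to the difference of the two cases of \eqref{eq:csiszar}. For some $\epsilon_n\to0$, this gives
\begin{align}
R_c-\epsilon_n&\le I(V;Y)-I(V;S),\label{eq:c1}\\
R_1-\epsilon_n&\le I(U;Y|V)-I(U;S|V)=H(U|V,S)-H(U|V,Y).\label{eq:c2}
\end{align}
By \eqref{eq:c2}, $h(Y|V)\ge h(Z)+R_1-\epsilon_n=h(G)-\Gamma-\epsilon_n$. Also $\Var Y\le(\sqrt{P_2}+c_0)^2$, where $c_0$ depends on neither the code nor $P_2$. Hence \eqref{eq:c1} yields
\begin{equation}\label{eq:hlow}
h(S|V)\ge h(S)+h(G)+R_c-\Gamma-\tfrac12\log\big(2\pi e(\sqrt{P_2}+c_0)^2\big)-2\epsilon_n .
\end{equation}

\textit{The gap bounds a distortion.}
Each $v$ defines a decoding rule $a^v_u(y)=\Pr(U=u|V=v,Y-X_2=y)$. Put
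\[
\ell(v,s)=C_0-\E\Big[\log\frac{a^v_U(s+X_1+Z)}{P(U|v,s)}-\nu(X_1^2-P_1)\,\Big|\,V=v,S=s\Big],
\]
with $\ell=+\infty$ on the null set where the conditional laws are not defined. Average over $Z$, bound the dependence on $X_1$ by the supremum in \eqref{eq:ell}, and apply Jensen's inequality to the average over $U$. This gives $\ell(v,s)\ge\ell_{a^v}(s)\ge0$. By \eqref{eq:c2} and $\nu(\E X_1^2-P_1)\le0$,
\begin{equation}\label{eq:dist}
\E\,\ell(V,S)\le\Gamma+\epsilon_n .
\end{equation}
In particular $\Gamma\ge0$. Together with the direct part, this proves the theorem in the Costa case. From now on we exclude that case, so that $K>0$.

\textit{Small distortion forces small entropy.}
Fix $0<K'<K$ and $L>0$. Cut $\R$ into cells of length $L$, one of them centered at $0$, and let $[S]$ be the index of the cell that contains $S$. By Proposition~\ref{prop:two}, there is $t_0>0$ such that
\[
\Lambda(\Delta)\ge\min(K'\Delta^2/4,\,2t_0),\qquad0<\Delta\le L .
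\]
Let $t<t_0$. If $s,s'$ lie in one cell and $\ell(v,s),\ell(v,s')\le t$, then $K'(s-s')^2/4\le2t$. So within a cell the set $\{s:\ell(v,s)\le t\}$ has diameter, and hence measure, at most $\sqrt{8t/K'}$. For every $v$, every cell and every $\lambda>0$, it follows that
\[
\int_{\text{cell}}e^{-\lambda\ell(v,s)}ds\le\int_0^\infty\lambda e^{-\lambda t}\sqrt{8t/K'}\,dt+Le^{-\lambda t_0}
=\sqrt{\frac{2\pi}{K'\lambda}}+Le^{-\lambda t_0}=:\Phi(\lambda).
\]
Gibbs' inequality, applied given $(V,[S])$, gives
\[
h(S|V)-H([S])\le h(S|V,[S])\le\lambda\,\E\ell(V,S)+\log\Phi(\lambda).
\]
Combine this with \eqref{eq:hlow} and \eqref{eq:dist}, and let $n\to\infty$. For all $\lambda>0$,
\begin{equation}\label{eq:final}
h(S)+h(G)+R_c-\tfrac12\log\big(2\pi e(\sqrt{P_2}+c_0)^2\big)-H([S])\le(1+\lambda)\Gamma+\log\Phi(\lambda).
\end{equation}
By continuity, \eqref{eq:final} holds on all of $\mc C$.

\textit{Conclusion.}
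Since $\Phi(\lambda)\to0$ as $\lambda\to\infty$, \eqref{eq:final} excludes $\Gamma=0$. This proves that $C_1(0,P_2)<C_0$ for every finite $P_2$.

Now take $R_1=C_1(R_c,P_2)$ and let $P_2e^{-2R_c}\to\infty$. Then $P_2\to\infty$, and $\Gamma\to0$ by the direct part. With $\lambda=1/(2\Gamma)$, the right side of \eqref{eq:final} is $\frac12\log(4\pi e\Gamma/K')+o(1)$. Exponentiating gives
\[
\liminf\ P_2e^{-2R_c}\,\Gamma\ \ge\ \frac{K'}2\,\EP(S)\,\EP(G)\,e^{-2H([S])}.
\]
As $L\to\infty$, the integer variable $[S]$ satisfies $\E|[S]|\le2\E|S|/L\to0$, so $H([S])\to0$. Letting also $K'\to K$ completes the proof of \eqref{eq:main}. \qed

\end{document}
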